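# Extended Stochastic Riccati Equations with Randomly Oriented Cones, and Application to Portfolio Selection in Large Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the two extended stochastic Riccati equations (ESREs) of cone-constrained mean–variance portfolio selection when the number $k$ of Brownian motions is large. The coefficients are bounded predictable processes, the volatility is nondegenerate, and the interest rate is deterministic. The cone of attainable risk exposures has constant statistical dimension $\delta k$ and is rotated at random, independently of the market price of risk. We show that both ESREs are then close to one explicit process, and that $\log(1+\mathcal S^2)$, where $\mathcal S$ is the best dynamic Sharpe ratio, is close to the Rényi divergence of order $2\delta$ of the pricing measure. In a complete market whose stocks also receive random signs, a short-sale ban gives order one, the relative entropy. If the mean–variance tradeoff is at most $\kappa$, the mean error is $O(k^{-1/2})$ for fixed $\kappa$. For $\kappa=o(k)$ the formula holds with high probability, up to a vanishing additive error and a change of $O(((1+\kappa)/k)^{1/3})$ in the order. Both exponents and the range $\kappa=o(k)$ are sharp.

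**Key words.** Extended stochastic Riccati equation, cone constraint, mean–variance portfolio selection, Rényi divergence, statistical dimension, concentration of measure.

**Abbreviated title.** Riccati Equations with Randomly Oriented Cones

**AMS Subject Classifications.** 93E20, 60H10, 91G10, 60D05

## 1 Introduction

Continuous-time mean–variance portfolio selection was solved as a linear–quadratic (LQ) problem by Zhou and Li [21] for deterministic coefficients, and by Lim and Zhou [16] for complete markets with random coefficients. In a complete market the Riccati equation can be linearized. The slope $\mathcal S$ of the efficient frontier then satisfies $\log(1+\mathcal S^2)=D_2$, where $D_\alpha$ is the Rényi divergence of order $\alpha$ of the pricing measure from the physical one. This is the equality case of the Hansen–Jagannathan bound [6].

The linearization is lost under constraints. Li, Zhou and Lim [15] treated a short-sale ban with deterministic coefficients. Hu and Zhou [10] allowed random coefficients and any closed cone, and expressed the solution through two ESREs. Their theory has been extended to semimartingales [3] and to regime switching [9], and a geometrically convergent iteration for the ESREs is given in [11]. These works characterize or compute the frontier by a nonlinear backward equation. They do not give a formula for what the constraint costs when the coefficients are random.

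This paper asks what the two ESREs become in a large market when the cone has a typical orientation. The answer is that *the constraint lowers the order of the divergence*. If the randomly rotated cone has statistical dimension $\delta k$, then
$$\log(1+\mathcal S^2)\approx D_{2\delta},$$
and the two ESREs have approximately the same explicit solution. Beyond boundedness, nothing is assumed about the dynamics of the market price of risk, and the cone need not be convex. For a short-sale ban in a complete market with randomly signed stocks, $\delta=1/2$, so the variance of the pricing kernel is replaced by its relative entropy. We also construct an explicit portfolio that attains the lower bound.

The range of validity depends on a bound $\kappa$ for the mean–variance tradeoff. For fixed $\kappa$ the mean error is of order $k^{-1/2}$. When $\kappa$ grows with $k$, the error is best measured in the order of the divergence. It is at most a constant times $((1+\kappa)/k)^{1/3}$, and the exponent improves to $1/2$ for convex cones with $\delta$ fixed and different from $1/2$. An example shows that the cube root is needed for the short-sale ban, and that the formula can fail when $\kappa$ is proportional to $k$. These results concern most orientations, not any prescribed one. We also give a two-stock model in which the formula is exact.

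The closest earlier formulas are the power transformations of Zariphopoulou [20], Tehranchi [19] and Hobson [8] for incomplete markets with constant correlation. Frei and Schweizer [4] bound the power when the correlation varies. In those papers the exposures form a linear subspace, and the power comes from its angle with the factor noise. Here it comes from high dimension. Entropy bounds and their relatives are also known in asset pricing [1, 18], where they arise from changing the criterion, and variance bounds under short-sale constraints appear in [7]. Statistical dimension is taken from Amelunxen, Lotz, McCoy and Tropp [2], and its value for random polyhedral cones is studied in [5]. A static version of the factor $1/2$ appears in the replica computation of Kondor, Papp and Caccioli [13]. To our knowledge, the link between statistical dimension and the order of a divergence is new.

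Section 2 sets up the model, and Section 3 collects three lemmas. The ESREs are solved approximately in Section 4, and sharpness is proved in Section 5. Section 6 draws the consequences for portfolio selection, and Section 7 lists some open points.

## 2 Problem Formulation

Let $W$ be a $k$-dimensional Brownian motion, $k\ge2$, on $(\Omega,\mathcal F,\mathbb P)$, with augmented filtration $\{\mathcal F_t\}$. A prime denotes transposition, and $\mathcal E$ the stochastic exponential. There are $m\le k$ stocks, with volatility matrix $\sigma$ and excess appreciation rates $\sigma\theta$. The interest rate is bounded and deterministic, so after discounting we take it to be zero.

**Assumption (A).** The processes $\theta\in\mathbb R^k$ and $\sigma\in\mathbb R^{m\times k}$ are bounded and predictable, $\sigma\sigma'$ is uniformly positive definite, and
$$\int_0^T|\theta_t|^2dt\le\kappa$$
for a constant $\kappa$.

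Put $Z=\mathcal E(-\int\theta'dW)$, $d\mathbb Q=Z_T\,d\mathbb P$ and $\widetilde W=W+\int\theta\,dt$. The Rényi divergences are
$$D_\alpha=\frac{1}{\alpha-1}\log\mathbb E Z_T^\alpha\quad(\alpha\ne1),\qquad D_1=\mathbb E[Z_T\log Z_T]=\frac12\,\mathbb E^{\mathbb Q}\int_0^T|\theta|^2dt .$$
With $\psi(\alpha)=\log\mathbb EZ_T^\alpha$, which is convex, we have
$$D_\alpha=\int_0^1\psi'(1+y(\alpha-1))\,dy. \tag{1}$$
Thus $D_\alpha$ is nondecreasing in $\alpha$.

Let $\Gamma\subset\mathbb R^m$ be a closed cone. A portfolio $u$ is *admissible* if it is predictable, square integrable and $\Gamma$-valued. Its gain is $X=\int_0^Tu'\sigma\,d\widetilde W$, and its exposure $\sigma'u$ lies in the closed cone $K_t=\sigma_t'\Gamma$. For a closed cone $K\subset\mathbb R^k$ define
$$h_K(x)=|x|^2-\operatorname{dist}(x,K)^2=\sup_{w\in K}\,(2w'x-|w|^2),$$
and write $h_t=h_{K_t}$. In this notation the ESREs of [10] are
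$$dP_\pm=P_\pm\,h_t\Big(\mp\big(\theta+\Lambda_\pm/P_\pm\big)\Big)dt+\Lambda_\pm'dW,\qquad P_\pm(T)=1. \tag{2}$$
By [10, Theorems 4.2, 5.1 and 5.2], each has a unique bounded, uniformly positive solution, and
$$\inf_u\mathbb E(x+X)^2=P_+(0)(x^+)^2+P_-(0)(x^-)^2 .$$

Let $\mathcal S(X)=(\mathbb EX)^+/\sqrt{\operatorname{Var}X}$, with $\mathcal S(0)=0$, and let $\mathcal S$ be its supremum over admissible gains. Since $\inf_{c\ge0}\mathbb E(1-cX)^2=1/(1+\mathcal S(X)^2)$,
$$\log(1+\mathcal S^2)=-\log P_-(0). \tag{3}$$

Let $\delta(K)$ be the mean of $h_K$ over the unit sphere. For convex $K$, the number $k\delta(K)$ is the statistical dimension [2]. Let $O$ be a Haar distributed orthogonal $k\times k$ matrix, and $J$ an independent diagonal $m\times m$ matrix of independent fair signs. Both are drawn on a separate probability space, with probability $\Pr$ and expectation $\operatorname{Av}$, and are known to the investor at time $0$. We consider two cases.

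**Rotated case.** The number $\delta(\sigma_t'\Gamma)$ equals a constant $\delta$, and $\sigma$ is replaced by $\sigma O$. The first condition holds, for instance, if $\sigma$ is constant.

**No-shorting case.** Here $\Gamma=\mathbb R^m_+$, the process $\sigma$ is subject only to (A), and it is replaced by $J\sigma O$. We put $\delta=m/(2k)$.

In both cases $\theta$, and hence $\mathbb Q$ and $D_\alpha$, stay fixed. So do the volatilities of the stocks and the absolute values of their correlations. The symbols $\sigma,K_t,h_t,P_\pm,\mathcal S$ then refer to the modified market. Replacing $O$ by $-O$ exchanges $P_+$ and $P_-$, so it suffices to study $P_-$.

## 3 Preliminaries

We begin with the geometry of cones.

**Lemma 3.1** *Let $K$ be a closed cone, $a$ a point of $K$ nearest to $x$, $b=x-a$, and $g=h_K-\frac12|\cdot|^2$. Then $a'b=0$, $h_K(x)=|a|^2$, and $\sqrt{h_K}$ is positively homogeneous and 1-Lipschitz. Moreover,*
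$$|g(x+\zeta)-g(x)|\le3|x||\zeta|+\tfrac12|\zeta|^2. \tag{4}$$
*If $K$ is convex, then*
$$g(x+\zeta)-g(x)\le(a-b)'\zeta+\tfrac12|\zeta|^2. \tag{5}$$

Proof: Minimizing the distance along the ray through $a$ gives the two identities. Maximizing along rays gives $\sqrt{h_K(x)}=\max\{v'x:v\in K,\ |v|\le1\}$, which is homogeneous and 1-Lipschitz. Hence
$$-2|x||\zeta|\le h_K(x+\zeta)-h_K(x)\le2|x||\zeta|+|\zeta|^2,$$
and (4) follows. If $K$ is convex, then $w'b\le0$ for $w\in K$. So $h_K(x+\zeta)\le|a+\zeta|^2$, which gives (5). ■

Next we introduce the explicit processes. Put
$$Y^\alpha_t=\frac1{\alpha-1}\log\mathbb E\big[(Z_T/Z_t)^\alpha\,\big|\,\mathcal F_t\big]\quad(\alpha\ne1),\qquad Y^1_t=\mathbb E^{\mathbb Q}\big[\log(Z_T/Z_t)\,\big|\,\mathcal F_t\big].$$
Then $Y_0^\alpha=D_\alpha$. Define $\pi^\alpha$ by requiring the martingale part of $Y^\alpha$ to be $\int(\theta-\pi^\alpha)'dW$. Neither $Y^\alpha$ nor $\pi^\alpha$ depends on $\sigma$ or $\Gamma$. For the ESRE, put $Y=-\log P_-$ and $\pi=\theta+\Lambda_-/P_-$. Finally, let
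$$U=Y+\log Z,\qquad U^\alpha=Y^\alpha+\log Z,\qquad g_t=h_t-\tfrac12|\cdot|^2 .$$

**Lemma 3.2** *We have*
$$dU=-\pi'd\widetilde W-g_t(\pi)\,dt,\qquad dU^\alpha=-(\pi^\alpha)'d\widetilde W-\tfrac{\alpha-1}2|\pi^\alpha|^2dt. \tag{6}$$
*The process $Y^\alpha$ lies between $0$ and $\alpha\kappa/2$, and $0\le Y\le\kappa$. If $p=\pi$, or $p=\pi^\alpha$ with $0\le\alpha\le2$, then for every stopping time $\tau\le T$,*
$$\mathbb E\Big[\int_\tau^T|p|^2dt\,\Big|\,\mathcal F_\tau\Big]\le2e^{2\kappa}+2\kappa. \tag{7}$$

Proof: The first equation in (6) follows from (2) by Itô's formula. The second holds because $e^{(\alpha-1)U^\alpha_t}=\mathbb E^{\mathbb Q}[Z_T^{\alpha-1}|\mathcal F_t]$ and $U^1_t=\mathbb E^{\mathbb Q}[\log Z_T|\mathcal F_t]$ are $\mathbb Q$-martingales. Equivalently,
$$de^{-Y^\alpha}=e^{-Y^\alpha}\Big[\tfrac\alpha2|\pi^\alpha|^2dt+(\pi^\alpha-\theta)'dW\Big]. \tag{8}$$

The bound on $Y^\alpha$ follows from $Z^\alpha=\mathcal E(-\alpha\int\theta'dW)\exp(\frac{\alpha(\alpha-1)}2\int|\theta|^2dt)$ if $\alpha\neq1$. If $\alpha=1$, it follows from $Y^1_t=\frac12\mathbb E^{\mathbb Q}[\int_t^T|\theta|^2|\mathcal F_t]$.

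Since $P_-$ is a bounded submartingale, $Y\ge0$. Since $g_t\le\frac12|\cdot|^2$, the process $e^U=Z/P_-$ is a local $\mathbb Q$-submartingale, and it is dominated by a multiple of $\sup_tZ_t\in L^1(\mathbb Q)$. Thus $e^{U_t}\le\mathbb E^{\mathbb Q}[Z_T|\mathcal F_t]\le Z_te^\kappa$, that is, $Y\le\kappa$.

For (7), let $P$ be $e^{-Y}$ or $e^{-Y^\alpha}$. It takes values in $[e^{-\kappa},1]$ and has nonnegative drift. Itô's formula for $P^2$ and localization give $\mathbb E[\int_\tau^TP^2|p-\theta|^2dt\,|\,\mathcal F_\tau]\le1$, which implies (7). ■

The last lemma is the only place where the law of $(O,J)$ enters the estimates.

**Lemma 3.3** *In either case, fix $\omega$ and a function $p\in L^2(0,T;\mathbb R^k)$ that does not depend on $(O,J)$. Put $A=\int_0^T|p|^2dt$. Then, for $y>0$,*
$$\Pr\Big\{\Big|\int_0^T\big(h_t(p_t)-\delta|p_t|^2\big)dt\Big|>yA\Big\}\le2e^{-ky^2/20}. \tag{9}$$

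Proof: We show that for every $t$, unit vector $e$ and real $\lambda$,
$$\operatorname{Av}\exp\{\lambda(h_t(e)-\delta)\}\le e^{5\lambda^2/k}. \tag{10}$$
By Jensen's inequality, (10) passes to averages over $t$ with weight $|p_t|^2/A$. Chernoff's bound then gives (9).

If $n$ is uniform on the sphere and $f$ is $L$-Lipschitz, then
$$\operatorname{Av}e^{\lambda(f(n)-\operatorname{Av}f(n))}\le e^{\lambda^2L^2/(2(k-1))};$$
see [14, Section 5.1]. Each $h_K$ is 2-Lipschitz on the sphere, so for $f=h_K$ the bound is at most $e^{4\lambda^2/k}$. Since $h_{O'K}(e)=h_K(Oe)$ and $n=Oe$ is uniform, this settles the rotated case.

In the no-shorting case, let $\sigma_1,\dots,\sigma_m$ be the rows of the original matrix at time $t$. They are linearly independent. For $S\subset\{1,\dots,m\}$, let $\Pi_S$ be the orthogonal projection onto the span of $\{\sigma_i:i\in S\}$. Write
$$\Pi_Sn=\sum_{i\in S}c_i\sigma_i,\qquad d_j=\sigma_j\cdot(n-\Pi_Sn)\quad(j\notin S).$$
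All $c_i$ and $d_j$ are nonzero linear forms in $n$, so almost surely none of them vanishes.

Choose the signs $J_{ii}=\operatorname{sgn}c_i$ for $i\in S$ and $J_{jj}=-\operatorname{sgn}d_j$ for $j\notin S$. Then $\Pi_Sn$ belongs to the cone generated by the vectors $J_{ii}\sigma_i$. The residual $n-\Pi_Sn$ is orthogonal to $\Pi_Sn$ and lies in the polar cone. So $\Pi_Sn$ is the projection of $n$ onto this cone. Different sets $S$ give different projections, so the map $S\mapsto J$ is injective, and therefore bijective. (This correspondence is classical in linear complementarity [17].)

It follows that $h_t(e)$ has the law of $|\Pi_Sn|^2$, where $S$ is a uniform subset independent of $n$. Given $S$, its mean is $|S|/k$. The spherical bound and Hoeffding's lemma for $|S|$ bound the left side of (10) by $\exp(4\lambda^2/k+m\lambda^2/(8k^2))$. ■

## 4 Solution to the ESREs

Equations (2) and (8) differ only in that $h_t$ is replaced by $\frac\alpha2|\cdot|^2$. We measure the discrepancy along the explicit solution:
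$$\Delta_t=\int_0^t\Big(h_v(\pi_v^\alpha)-\tfrac\alpha2|\pi_v^\alpha|^2\Big)dv .$$
With $\zeta=\pi-\pi^\alpha$, equation (6) gives
$$d(Y-Y^\alpha+\Delta)=-\zeta'd\widetilde W-\big(g_t(\pi)-g_t(\pi^\alpha)\big)dt. \tag{11}$$
Lemma 3.3 applies to $\pi^\alpha$, whereas it would not apply to $\pi$, which depends on the orientation.

### 4.1 Exact Case

The first result involves no random orientation.

**Theorem 4.1** *Assume (A). Let $L\subset\mathbb R^k$ be a subspace. Suppose that $\theta$ is $L$-valued and predictable for the augmented filtration of the projection of $W$ on $L$. Suppose also that $h_t(x)=\delta|x|^2$ for all $x\in L$, with $\delta$ constant. Then $P_+=P_-=\exp(-Y^{2\delta})$.*

Proof: Martingale representation in the smaller filtration shows that $\pi^{2\delta}\in L$. So $h_t(\pm\pi^{2\delta})=\delta|\pi^{2\delta}|^2$. By (8), $\exp(-Y^{2\delta})$ is a bounded, uniformly positive solution of both equations (2), and such solutions are unique. ■

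### 4.2 Bounded Tradeoff

**Theorem 4.2** *Assume (A). In both the rotated and the no-shorting case,*
$$\sup_{t\le T}\ \operatorname{Av}\,\mathbb E\,\big|\log P_\pm(t)+Y_t^{2\delta}\big|\le\frac{C(\kappa)}{\sqrt k}, \tag{12}$$
*where $C(\kappa)$ depends only on $\kappa$.*

Proof: Take $\alpha=2\delta$ and $\gamma=(g_t(\pi)-g_t(\pi^\alpha))\,\zeta/|\zeta|^2$, with $\gamma=0$ where $\zeta=0$. By (4), $|\gamma|\le3|\pi^\alpha|+\frac12|\zeta|$. By (7), the BMO norms of $M=-\int(\theta+\gamma)'dW$, $\int\zeta'dW$ and $\int(\pi^\alpha)'dW$ are bounded in terms of $\kappa$ alone.

We use three facts from [12, Chapters 2 and 3]:

- $\mathcal E(M)$ is a uniformly integrable martingale. It satisfies a conditional reverse Hölder inequality whose exponent and constant depend only on the BMO norm of $M$.
- The Girsanov transform of a BMO martingale is a BMO martingale under $\mathcal E(M)_T\,d\mathbb P$.
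- Every moment of the quadratic variation of a BMO martingale is bounded in terms of its norm.

Under $\mathcal E(M)_T\,d\mathbb P$, the right side of (11) is the differential of a martingale. Since $Y_T=Y_T^\alpha=0$, Hölder's inequality gives
$$|Y_t-Y_t^\alpha|\le C\,\mathbb E\big[|\Delta_T-\Delta_t|^q\,\big|\,\mathcal F_t\big]^{1/q},$$
with $q$ and $C$ depending only on $\kappa$. Integrating the tail bound (9) gives, for almost every $\omega$,
$$\operatorname{Av}|\Delta_T-\Delta_t|^q\le C_q\,k^{-q/2}\Big(\int_0^T|\pi^\alpha|^2dt\Big)^q .$$
Now (12) follows from the inequalities of Jensen and the third fact, together with Fubini's theorem. ■

**Remark 4.1** The rate cannot be improved. Take $m=k$, $\sigma=I$, $\Gamma=\mathbb R_+^k$, and $\theta$ constant with $|\theta|^2T=\kappa$. Then $Y_0-D_1$ has the law of $\frac\kappa2\sum\xi_i|\xi_i|/\sum\xi_i^2$, with $\xi_i$ independent standard normal variables. After multiplication by $\sqrt k$ this has a nondegenerate normal limit.

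### 4.3 Growing Tradeoff

The BMO argument gives no useful bound when $\kappa$ is comparable to a power of $k$. We therefore move the order $\alpha$ slightly, so that $\Delta$ acquires a favorable sign, and we stop when $\pi^\alpha$ has accumulated a prescribed energy. The numerical constants below are not optimized.

**Theorem 4.3** *Assume (A), and consider the rotated or the no-shorting case. Let $0<\eta\le1$, $s=k\eta^2/5120$ and $\beta=|2\delta-1|$. Suppose that one of the following holds.*

*(i) $\eta s\ge4\kappa$. In this case put $\varepsilon=e^{-s}$.*

*(ii) $\Gamma$ is convex, $\beta\ge8\eta$ and $\beta^2s\ge256\kappa$. In this case put $\varepsilon=3e^{-\beta^2s/128}$.*

*Then, with $\Pr$-probability at least $1-4e^{-s}$,*
$$D_{2\delta-\eta}-\varepsilon\ \le\ -\log P_-(0)\ \le\ D_{2\delta+\eta}+\varepsilon. \tag{13}$$
*On the same event, the gain $X$ of the portfolio (14) below satisfies $\log(1+\mathcal S(X)^2)\ge D_{2\delta-\eta}-\varepsilon$. The bounds (13) hold for $P_+(0)$ with the same probability.*

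Proof: Take $\alpha=2\delta-\eta$ for the lower bound and $\alpha=2\delta+\eta$ for the upper bound. Put
$$p=\pi^\alpha,\qquad A_t=\int_0^t|p|^2dv,\qquad\tau=\inf\{t:A_t\ge s\}\wedge T.$$
None of these depends on $(O,J)$. Let $a_t$ be a predictable choice of a point of $K_t$ nearest to $p_t$, and let $b=p-a$. Note that $|a-b|=|p|$, and that $\kappa\le s/4$ under either hypothesis.

Consider the event
$$\mathcal B=\Big\{\Big|\int_0^\tau\big(h_t(p)-\delta|p|^2\big)dt\Big|>\tfrac\eta4A_\tau\Big\}.$$
By (9) and Fubini's theorem, $\operatorname{Av}\mathbb Q(\mathcal B)\le2e^{-16s}$. By Markov's inequality, with probability at least $1-4e^{-s}$ we have $\mathbb Q(\mathcal B)\le e^{-15s}$ for both values of $\alpha$. Fix such an $(O,J)$.

For each bound we will choose a process $\gamma$ with $|\gamma|\le3|p|$, and put
$$R=\mathcal E\Big(-\int\gamma'd\widetilde W\Big)_\tau,\qquad d\widehat{\mathbb P}=R\,d\mathbb Q .$$
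Since $A_\tau\le s$, $\widehat{\mathbb P}$ is a probability measure and $\mathbb E^{\mathbb Q}R^2\le e^{9s}$. The process $\widehat W=\widetilde W+\int_0^{\cdot\wedge\tau}\gamma\,dt$ is a $\widehat{\mathbb P}$-Brownian motion.

*The lower bound.* Define
$$V=\mathcal E\Big(-\int1_{[0,\tau]}\,a'd\widetilde W\Big),\qquad u=1_{[0,\tau]}\,V\,(\sigma\sigma')^{-1}\sigma a. \tag{14}$$
Then $u\in\Gamma$ and $\sigma'u=1_{[0,\tau]}Va$. Since $\int_0^\tau|a|^2dt\le s$, the variable $\sup_tV_t$ has all moments. So $u$ is admissible, with gain $X=1-V_\tau$.

Take $\gamma=a-b$. By Lemma 3.1 and (6),
$$\log\frac{V_\tau^2}{R}=-\int_0^\tau p'd\widetilde W-\int_0^\tau\Big(h_t(p)-\tfrac12|p|^2\Big)dt=U_\tau^\alpha-D_\alpha-\Delta_\tau .$$
Since $\mathbb EV_\tau^2=\mathbb E^{\mathbb Q}[V_\tau^2/Z_\tau]$, we obtain
$$e^{D_\alpha}P_-(0)\le\frac{e^{D_\alpha}}{1+\mathcal S(X)^2}\le e^{D_\alpha}\,\mathbb EV_\tau^2=\widehat{\mathbb E}e^F,\qquad F:=Y_\tau^\alpha-\Delta_\tau. \tag{15}$$

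*The upper bound.* Under (i), take $\gamma=3|p|\zeta/|\zeta|$, with $\gamma=0$ where $\zeta=0$. Under (ii), take $\gamma=a-b$. By (4) or (5),
$$g_t(\pi)-g_t(p)\le\gamma'\zeta+\tfrac12|\zeta|^2 .$$
By (11), $\exp(Y-Y^\alpha+\Delta)$, stopped at $\tau$, is then a local $\widehat{\mathbb P}$-submartingale. It is bounded, so
$$e^{Y_0-D_\alpha}\le\widehat{\mathbb E}e^F,\qquad F:=Y_\tau-Y_\tau^\alpha+\Delta_\tau. \tag{16}$$

*Estimating $F$.* It remains to show $\widehat{\mathbb E}e^F\le1+\varepsilon$ in (15) and (16). In both, Lemma 3.2 and the choice of $\alpha$ give
$$F\le\kappa+s\le2s\ \text{ on }\Omega,\qquad F\le\kappa1_{\{\tau<T\}}-\tfrac\eta4A_\tau\ \text{ off }\mathcal B. \tag{17}$$
By the Cauchy–Schwarz inequality,
$$\widehat{\mathbb E}[e^F1_{\mathcal B}]\le e^{2s}\,e^{9s/2}\,e^{-15s/2}=e^{-s}.$$
On $\{\tau<T\}$ we have $A_\tau=s$. Under (i), therefore, $F\le0$ off $\mathcal B$, and the proof is complete.

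Under (ii), we have $\gamma=a-b$ for both bounds, and $p'\gamma=2h_t(p)-|p|^2$. Put $N=\int(\theta-p)'d\widehat W$. By (6),
$$Y_\tau^\alpha-Y_0^\alpha=N_\tau+\int_0^\tau\Big(2h_t(p)-\tfrac{\alpha+1}2|p|^2-\theta'\gamma-\tfrac12|\theta|^2\Big)dt .$$
The left side is at most $3\kappa/2$ in absolute value. On $\{\tau<T\}\setminus\mathcal B$, the first two terms of the integrand contribute $(2\delta-1)s/2$, with an error of at most $\eta s$. On this event, therefore,
$$|N_\tau|\ge\tfrac12\beta s-\eta s-\sqrt{\kappa s}-2\kappa\ge\tfrac14\beta s .$$
Also $\langle N\rangle_\tau\le(\sqrt s+\sqrt\kappa)^2\le2s$. The exponential martingale inequality bounds the $\widehat{\mathbb P}$-probability of the event by $2e^{-\beta^2s/64}$. With (17), this gives
$$\widehat{\mathbb E}e^F\le1+e^{-s}+2e^{\kappa-\beta^2s/64}\le1+\varepsilon .\qquad ■$$

**Remark 4.2** When $(1+\kappa)/k$ is small, (i) allows $\eta$ to be a constant times $((1+\kappa)/k)^{1/3}$, and then $\varepsilon\to0$ as $(1+\kappa)/k\to0$. For convex $\Gamma$ and fixed $\delta\ne1/2$, (ii) allows $\eta$ to be a constant times $(\kappa/k)^{1/2}$, and then $\varepsilon\to0$ if $\kappa\to\infty$.

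## 5 Sharpness of the estimates

We now show that the cube root is attained when $\delta=1/2$. The market below is built from $|W|$, so it has no preferred orientation. Under the measure relevant to a long-only investor, however, $W$ drifts in a direction determined by the cone, and the coefficients react to this drift.

**Theorem 5.1** *There are absolute constants $c_0,C_0>0$ with the following property. Let $T=2$, $m=k$, $\Gamma=\mathbb R^k_+$ and $C_0k^{1/4}\le\kappa\le c_0k$. Then there is a $\theta$ satisfying (A) such that, for every constant orthogonal matrix $\sigma$,*
$$-\log P_-(0)\ge D_{1+\eta}+\frac\kappa{24},\qquad\eta=\frac1{64}\Big(\frac\kappa k\Big)^{1/3}. \tag{18}$$

In particular, if $\kappa=c_0k$, then (13) fails for a fixed $\eta>0$, for all large $k$, and for every orientation.

Proof: Put $\ell=\kappa/6$, and define $\lambda>0$ by $\ell=\lambda^3k/8$. By the choice of $c_0$ and $C_0$, we may assume that $\lambda$ is small and that $\lambda\ell$ is large. Let
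$$M_t=\tfrac\lambda2(|W_t|^2-kt)=\lambda\int_0^tW'dW,\qquad\tau=\inf\{t:|M_t|\ge\ell\}\wedge1,$$
$$H=\{|M_\tau|=\ell\},\qquad\Phi=\ell+M_\tau+\ell1_H\in[0,3\ell].$$
Fix a unit vector $e$. Set $\theta=0$ on $[0,1]$, $\theta=\sqrt{2\Phi}\,e$ on $(1,\frac32]$, and $\theta=-\sqrt{2\Phi}\,e$ on $(\frac32,2]$. Then $\int_0^2|\theta|^2dt=2\Phi\le\kappa$. Replacing $W$ by $\sigma W$ changes only the vector $e$, so we may assume $\sigma=I$.

*The divergence.* Put $\nu=\lambda/8$, $\eta_1=\nu/8$ and $\mu=\eta_1(1+\eta_1)$. Then $\eta\le\eta_1$ and $\mu\le\nu/4$. Conditioning on $\mathcal F_1$ gives $D_{1+\eta_1}=\eta_1^{-1}\log\mathbb Ee^{\mu\Phi}$.

For a standard normal $\xi$ and $|z|\le\frac12$, we have $\mathbb Ee^{z(\xi^2-1)/2}\le e^{z^2/2}$. Hence $\mathbb Ee^{yM_1}\le e^{y^2\ell/(2\nu)}$ for $|y|\le\nu$. Doob's inequality gives $\mathbb P(H)\le2e^{-\nu\ell/2}$. Off $H$ we have $\tau=1$. Therefore
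$$\mathbb Ee^{\mu\Phi}\le e^{\mu\ell}\big(\mathbb Ee^{\mu M_1}+e^{2\mu\ell}\,\mathbb P(H)\big)\le3e^{9\mu\ell/8},$$
and so
$$D_{1+\eta}\le D_{1+\eta_1}\le\tfrac98(1+\eta_1)\ell+\frac{\log3}{\eta_1}\le\tfrac32\ell. \tag{19}$$

*A long-only portfolio.* Define $a$ coordinatewise by
$$a^i=\lambda(W^i)^-\ \text{ on }[0,\tau],\qquad a^i=0\ \text{ on }(\tau,1],\qquad a^i=(\theta^i)^+\ \text{ on }(1,2].$$
This process is bounded, because $|W|$ is bounded on $[0,\tau]$. Let $V=\mathcal E(-\int a'd\widetilde W)$. Then $u=Va$ is admissible, with gain $1-V_2$. We have $\int_1^2|a|^2dt=\Phi$, and $a'\theta=|a|^2$ on $(1,2]$. Hence $\mathbb E[V_2^2|\mathcal F_1]=V_\tau^2e^{-\Phi}$.

For $t\le1$, put $\phi(x)=x|x|$ and
$$R=\mathcal E\Big(-\lambda\sum_i\int|W^i|\,dW^i\Big),\qquad G_t=\frac{\lambda^2}2\int_0^t\sum_i\phi(W^i_v)\,dv .$$
Taking logarithms shows that $V_t^2=R_te^{M_t+G_t}$ for $t\le\tau$. For small $\lambda$, Novikov's condition holds in each coordinate, so $d\widehat{\mathbb P}=R_1d\mathbb P$ is a probability measure. Under it,
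$$W^i_t=B^i_t-\lambda\int_0^t|W_v^i|\,dv, \tag{20}$$
with independent Brownian motions $B^i$. By Lemma 5.1 below,
$$P_-(0)\le\mathbb E[V_\tau^2e^{-\Phi}]=e^{-\ell}\,\widehat{\mathbb E}e^{G_\tau-\ell1_H}\le e^{-\ell}\,\widehat{\mathbb E}e^{G_1}+e^{-2\ell}\,\widehat{\mathbb E}e^{G_\tau}\le4e^{-2\ell+8C\lambda\ell}.$$
Thus $-\log P_-(0)\ge\frac74\ell$. Together with (19), this proves (18). ■

**Lemma 5.1** *There is an absolute constant $C$ such that, for all sufficiently small $\lambda$ and all $k$,*
$$\widehat{\mathbb E}\sup_{t\le1}e^{G_t}\le2e^{C\lambda^4k},\qquad\widehat{\mathbb E}e^{G_1}\le2e^{C\lambda^4k-\lambda^3k/8}.$$

Proof: Equation (20) is Lipschitz, so $W^i$ is a functional of $B^i$. Also $W^i\le B^i$. Put
$$N=\frac{\lambda^2}2\int_0^1\Big|\sum_i\phi(B_t^i)\Big|dt,\qquad I_i=\frac1\lambda\int_0^1\big(\phi(B_t^i)-\phi(W_t^i)\big)dt\ge0 .$$
Then $\sup_tG_t\le N$ and $G_1\le N-\frac{\lambda^3}2\sum_iI_i$, and the $I_i$ are independent and identically distributed. By Jensen's inequality in $t$ and the symmetry of $\phi(B_t^i)$,
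$$\widehat{\mathbb E}e^{2N}\le2\big(\mathbb E\cosh(\lambda^2\xi^2)\big)^k\le2e^{C\lambda^4k}.$$
This proves the first bound.

Fix a path of $B^1$ and let $\lambda\to0$. Then $(B^1_t-W^1_t)/\lambda\to\int_0^t|B_v^1|dv$ uniformly in $t$. Since $\phi'(x)=2|x|$, we get $I_1\to(\int_0^1|B_t^1|dt)^2$. The mean of this limit is at least $(\frac23\mathbb E|\xi|)^2>\frac14$. Fatou's lemma, applied to $\lambda^{-3}(1-e^{-\lambda^3I_1})$, gives
$$\widehat{\mathbb E}e^{-\lambda^3I_1}\le e^{-\lambda^3/4}$$
for small $\lambda$. The second bound follows from the Cauchy–Schwarz inequality and independence. ■

## 6 Application to mean–variance portfolio selection

The gains form a cone. So, if $\mathcal S>0$, the efficient frontier in discounted terms is
$$\operatorname{Var}x(T)=\frac{(\mathbb Ex(T)-x_0)^2}{\mathcal S^2},\qquad\mathbb Ex(T)\ge x_0 .$$
By (3), the results above determine its slope.

**Corollary 6.1** *Consider a sequence of markets satisfying (A), in the rotated or the no-shorting case, with $k\to\infty$.*

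*(a) If $\kappa$ stays bounded, then $\operatorname{Av}|\log(1+\mathcal S^2)-D_{2\delta}|=O(k^{-1/2})$. The gain $X$ of the portfolio (14), with $\eta=k^{-1/4}$, satisfies $\mathcal S-\mathcal S(X)\to0$ in probability.*

*(b) Suppose that $\delta$ is fixed and $1\le\kappa=o(k)$. Suppose also that $D_\alpha/\kappa\to d(\alpha)$ for $\alpha$ near $2\delta$, where $d$ is continuous at $2\delta$. Then $\kappa^{-1}\log(1+\mathcal S^2)\to d(2\delta)$ in probability.*

Proof: The first assertion is (12) at $t=0$. For $\alpha\in[-2,4]$ we have $e^{-\kappa/8}\le\mathbb EZ_T^\alpha\le e^{6\kappa}$. Since $\log^2z\le z+z^{-1}$, it follows that $0\le\psi''\le2e^{7\kappa}$ on $[-1,3]$. By (1), $D_\alpha$ is Lipschitz on $[-1,3]$, with a constant depending only on $\kappa$. Theorem 4.3(i) now gives the rest of (a).

For (b), apply Theorem 4.3(i) with $\eta$ fixed, and then let $\eta\to0$. ■

We give three examples. In the first two, $\kappa$ is bounded.

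**A short-sale ban in a complete market.** Take the no-shorting case with $m=k$. For any volatility process satisfying (A),
$$\log(1+\mathcal S^2)=\frac12\,\mathbb E^{\mathbb Q}\int_0^T|\theta|^2dt+O(k^{-1/2})$$
in $\Pr$-mean. Without the ban the value is $\log\mathbb EZ_T^2$.

The portfolio (14) also has an interpretation. By (6), $\pi^1$ is the exposure that replicates $-\log Z_T$, the optimal payoff for exponential utility up to a constant. For $\alpha<1$, $\pi^\alpha$ is proportional to the exposure that replicates $Z_T^{\alpha-1}$, the optimal payoff for relative risk aversion $1/(1-\alpha)$. So the long-only mean–variance investor is asymptotically efficient if she takes the exposure of an unconstrained investor with nearly exponential utility, projects it onto her cone, and scales and stops it as in (14).

**Gaussian loadings.** Let $\sigma_t=\operatorname{diag}(v_1(t),\dots,v_m(t))\,\Xi$. Here the $v_i$ are predictable, positive, bounded and bounded away from zero. The $m\times k$ matrix $\Xi$ has independent standard normal entries and is drawn independently of $\theta$ and $v$. Since $J\Xi O$ and $\Xi O$ have the law of $\Xi$, both cases apply conditionally on $\Xi$.

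The order of the divergence is $m/k$ if short sales are banned, and $2m/k$ if they are allowed. Thus, for $2m\le k$, a market of $2m$ stocks with a ban has asymptotically the same frontier as a market of $m$ stocks without one.

**A pair of stocks.** Let $m=k=2$ and $\Gamma=\mathbb R_+^2$. Let the rows of $\sigma$ be
$$v_1(t)(\cos\varphi,\ \sin\varphi)\qquad\text{and}\qquad v_2(t)(\cos\varphi,\ -\sin\varphi),$$
with $v_i$ as above and $\varphi$ an acute angle. The correlation of the stocks is $\rho=\cos2\varphi$. Let $\theta=(0,\vartheta)'$, where $\vartheta$ is any bounded predictable functional of $W^2$, the noise that drives the spread.

On the second coordinate axis, $h_t(x)=\sin^2\varphi\,|x|^2$. Theorem 4.1 therefore gives the exact formula
$$\log(1+\mathcal S^2)=D_{1-\rho}.$$
Every order in $(0,2)$ occurs in this way, and uncorrelated stocks give the relative entropy.

## 7 Concluding Remarks

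For a typical orientation, and a tradeoff small compared with the dimension, the two ESREs of mean–variance selection see the cone essentially through one number, its statistical dimension. That number sets the order of the divergence that determines the efficient frontier. The randomization cannot be dropped. If $\sigma=I$ and $\theta$ is constant with nonnegative entries, for example, a short-sale ban costs nothing.

Several questions remain open. We have not shown that the square root in Theorem 4.3(ii) is optimal, and Theorem 5.1 does not cover $\kappa$ below the order $k^{1/4}$. Our arguments also use the absence of a running control cost. With a general control weight, the metric in which one projects onto the cone depends on the unknown $P_\pm$, and the limiting equation is still to be identified.
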